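# Langevin Dynamics Samples Matrix Sensing Posteriors from Any Start at Every Non-Critical Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that Langevin dynamics samples the posterior of noisy low-rank matrix sensing in polynomial time from an arbitrary initialization. For a $d\times d$ signal of rank $r$ drawn from a Gaussian prior, this holds with $\mathrm{poly}(r/\varepsilon)\,d$ Gaussian measurements, at every signal-to-noise ratio outside an $\varepsilon$-window around the spectral threshold. Earlier guarantees required low noise and a start near the truth. Our main result is a Poincaré inequality modulo rotations. It is deterministic, and assumes only restricted isometry and a spectral condition on the data. If the signal exceeds the threshold by a factor independent of $d$, then $O(rd)$ measurements suffice.

The proof shows that distributions with small relative Fisher information satisfy second-order optimality conditions. The same argument gives a Poincaré inequality for general strict-saddle landscapes, under a local Poincaré inequality, once the inverse temperature is linear in the dimension. Linear dependence is optimal.

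## 1 Introduction

Recovering a low-rank matrix from a few linear measurements is a basic problem in machine learning, and a standard test case for non-convex methods. We observe
$$\mathbf y=\mathcal A(M^\star)+\sigma\xi\in\mathbb R^m,\qquad \xi\sim\mathcal N(0,I_m).$$
Here $M^\star\succeq0$ is $d\times d$ with rank at most $r$, and $\mathcal A$ is a known linear map. Bayesian uncertainty quantification requires samples from the posterior of a factor $X\in\mathbb R^{d\times r}$, where $XX^\top$ models $M^\star$.

**Convention.** We rescale the data so that $\sigma^2=2/d$. The top eigenvalues $\theta_1\ge\dots\ge\theta_r\ge0$ of $M^\star$ are then signal-to-noise ratios, and the spectral threshold is at $\theta=1$.

Give the entries of $X$ independent $\mathcal N(0,1/(\rho d))$ priors, with $\rho=0$ denoting the flat prior. The posterior is
$$\pi\propto e^{-dF},\qquad F(X)=\tfrac14\|\mathcal A(XX^\top)-\mathbf y\|^2+\tfrac\rho2\|X\|^2 .$$
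The standard gradient-based sampler is the Langevin diffusion
$$\mathrm dX_t=-d\,\nabla F(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t.\tag{1}$$
With step size $h$ and standard Gaussian matrices $g_j$, its discretization is
$$X_{j+1}=X_j-hd\,\nabla F(X_j)+\sqrt{2h}\,g_j .\tag{2}$$

Optimization and sampling are understood to very different degrees in this model.

- Under restricted isometry, the noiseless loss has no spurious local minima, and all of its saddles are strict (Bhojanapalli et al., 2016; Ge et al., 2017).
- Langevin dynamics is known to mix when the noise is low and the process starts near the minimizers (Moitra and Risteski, 2020).

At constant signal-to-noise ratio, the posterior does not concentrate near the minimizers of $F$. Entropy is then as large as energy, and it can create bottlenecks even in unimodal landscapes (Bandeira et al., 2023). A benign landscape therefore does not settle the sampling question.

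### 1.1 Overview of Results

Ge et al. (2021) identified the extension of Moitra and Risteski's result to arbitrary temperature as an important challenge, already for fully observed matrices. We study it for compressed measurements.

**Problem 1.** With a number of measurements linear in $d$, does Langevin dynamics sample the matrix sensing posterior in polynomial time, without a low-noise assumption or a warm start?

We answer yes outside an arbitrarily small fixed window around the threshold. Since $X$ is identifiable only up to rotation, mixing refers to the law of $XX^\top$.

**All Non-Critical Noise Levels:** Suppose the measurements are Gaussian and the signal is drawn from the prior, with signal-to-noise ratio $\theta=1/\rho$. Theorem 3.1 and Corollaries 3.4 and 4.1 give
$$m\ge \mathrm{poly}(r/\varepsilon)\,d\ \text{ and }\ |\theta-1|\ge\varepsilon\quad\Longrightarrow\quad\text{polynomial mixing from every start}.$$
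The theorem also covers flat priors above the threshold, mismatched priors and overestimated rank.

**Optimal Number of Measurements:** Let $\kappa=\theta_1/\theta_r$. For the flat prior, Theorem 3.2 gives
$$m\ge Crd\ \text{ and }\ \theta_r\ge Cr\sqrt\kappa\quad\Longrightarrow\quad\text{polynomial mixing from every start}.$$
It uses the restricted isometry constant $1/10$ familiar from optimization.

**Strict-Saddle Landscapes:** For a general strict-saddle function on $\mathbb R^n$, Theorem 3.3 turns a local Poincaré inequality for $e^{-\beta F}$ into a global one at $\beta=\Omega(n)$.

**Technical Approach:** A small spectral gap produces a distribution that has small Fisher information relative to $\pi$. We show that every such distribution satisfies approximate first- and second-order optimality conditions. The first-order condition includes entropy through a resolvent of the data matrix. Together, the conditions place the distribution in a region where the posterior agrees with a strongly log-concave measure after a change of variables.

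**Scope:** We do not treat the critical window or matrix completion. The exponents of $r/\varepsilon$ are not optimized. Our iteration counts are polynomial, rather than logarithmic, in $d$ and the signal-to-noise ratio.

### 1.2 Related Works

- Moitra and Risteski (2020) is the closest work. They treat matrix factorization, sensing and completion at low noise, using a Poincaré inequality near a component of the manifold of minimizers. For sensing, we remove the initialization requirement and reach the spectral threshold.

- Gheissari et al. (2026) study the fully observed rank-one spherical spiked model. At low temperature they obtain logarithmic mixing times from symmetric starts, which is sharper than our time bound. Montanari and Wu (2023) sample spiked posteriors with a different, diffusion-based algorithm. Results for fully observed models do not transfer by bounded perturbation: when $m=O(d)$, the sensing operator can change the log-density by order $d$.

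- Li and Erdogdu (2023), Kinoshita and Suzuki (2022), and Lytras and Sabanis (2023) prove functional inequalities for strict-saddle landscapes. As Chen and Sridharan (2024) note, these require $\beta=\Omega(n^6)$ in dimension $n$. Capel et al. (2026) give related criteria on manifolds. Chen and Sridharan (2024) reach $\beta=\Omega(n)$ when gradient flow converges from every point, and obtain a weak Poincaré inequality when saddles are present. Our Lemma A.3 is a version of the local-to-global step used there and by Bakry et al. (2008).

- Balasubramanian et al. (2022) treat small Fisher information as first-order stationarity. Liu et al. (2024) use locally stationary distributions for inference without mixing. We add a second-order condition and deduce mixing. Its proof combines the factorization of Witten (1982) with the Gaussian conditioning used in stochastic localization and proximal sampling (Eldan, 2013; Lee et al., 2021).

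## 2 Preliminaries and Technical Background

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $C,c>0$ are absolute constants.

### 2.1 Poincaré Inequalities Modulo Symmetry

A *test function* is a constant plus a smooth compactly supported function. Suppose $\mu$ is invariant under a compact group of orthogonal maps. Let $\mathsf C_{\rm PI}(\mu)$ be the least constant such that
$$\operatorname{Var}_\mu(f)\le \mathsf C_{\rm PI}(\mu)\int\|\nabla f\|^2\,\mathrm d\mu$$
for all *invariant* test functions. The Langevin semigroup contracts invariant mean-zero functions in $L^2(\mu)$ by the factor $e^{-t/\mathsf C_{\rm PI}(\mu)}$.

For matrix sensing, the group acts by $X\mapsto XO$ with $O\in\mathrm O(r)$. Invariant functions are exactly the functions of $XX^\top$. This restriction is needed: for $r=1$ and a strong signal, the two modes $\pm X$ are separated by a barrier.

### 2.2 Restricted Isometry and the Role of the Noise Level

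The restricted isometry constant $\delta_s$ is the least $\delta$ such that
$$\big|\|\mathcal AM\|^2-\|M\|^2\big|\le\delta\|M\|^2$$
for all symmetric $M$ of rank at most $s$. Define
$$W=\mathcal A^*(\mathbf y-\mathcal AM^\star),\qquad Y=M^\star+W-\rho I,\qquad L=1+\theta_1+\|W\|_{\rm op}+\rho .$$
Write $E=XX^\top-M^\star$. Up to additive constants,
$$F(X)=\tfrac14\|\mathcal AE\|^2-\tfrac12\langle X,(W-\rho I)X\rangle=F_0(X)+R(X),\tag{3}$$
where
$$F_0(X)=\tfrac14\|X^\top X\|^2-\tfrac12\langle X,YX\rangle,\qquad R(X)=\tfrac14\big(\|\mathcal AE\|^2-\|E\|^2\big).$$

The signal strength acts as an inverse temperature. For $a>0$, the law of $X/\sqrt a$ is $\mu\propto e^{-\beta F}$, where $\beta=da^2$ and $M^\star,W,\rho$ are divided by $a$ in (3). We call this *rescaling by $a$*. It gives $\mathsf C_{\rm PI}(\pi)=a\,\mathsf C_{\rm PI}(\mu)$. Constant signal-to-noise ratio thus corresponds to inverse temperature linear in $d$.

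## 3 From Landscapes to Posterior Sampling

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $Y$, and set $\lambda_0=\infty$.

**Assumption 3.1 (Non-criticality with margin $\varepsilon\le1/2$).** There are $k\in\{0,\dots,r\}$ and $z\in[0,L]$ such that
$$\lambda_{k+1}+\varepsilon L\le z\le\lambda_k-\varepsilon L,\qquad G(z):=\frac1d\sum_{j>k}\frac1{z-\lambda_j}\le z .$$
If $k<r$, we require $G(z)=z$.

Informally, the posterior aligns with the top $k$ eigenvectors of $Y$. Its other $r-k$ columns spread over the remaining eigenvectors and have squared length $z$. The assumption keeps every eigenvalue away from the level separating these two behaviors. Section 4 verifies it for Gaussian measurements.

### 3.1 Main Results: Matrix Sensing

**Theorem 3.1 (Non-critical noise levels).** Suppose Assumption 3.1 holds, and let $P=(2r/\varepsilon)^C$. If $\delta_{3r}\le1/P$ and $d\ge P$, then
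$$\mathsf C_{\rm PI}(\pi)\le\frac{P}{dL}.$$

**Remark 1.** Restricted isometry alone is insufficient. Take $r=1$, $M^\star=0$ and $\rho=0$. Let $\mathcal A^*\mathcal A$ be the identity minus $\delta$ times the orthogonal projection onto $e_1e_1^\top-e_2e_2^\top$. Choose $\mathbf y$ so that $W=2(e_1e_1^\top+e_2e_2^\top)$.

With $u=x_1^2+x_2^2$ and $v=\sum_{j>2}x_j^2$, the law of $(x_1,x_2,v)$ has, up to a constant, the rate function
$$\tfrac14(u+v)^2-u-\tfrac12\log v-\tfrac\delta8(x_1^2-x_2^2)^2 .$$
On $\{|x_1|=|x_2|\}$ its minimum has $u=3/2$, and rotating to an axis lowers the value by $9\delta/32$. This set divides $\pi$ into equal halves, so $\mathsf C_{\rm PI}(\pi)\ge e^{c\delta d}$ for large $d$.

For a stronger signal, an absolute restricted isometry constant suffices.

**Theorem 3.2 (Absolute restricted isometry constant).** Suppose $\delta_{2r}\le1/10$ and
$$\theta_r\ge C\big(r\sqrt\kappa+\sqrt r\,(\|W\|_{\rm op}+\rho)\big).$$
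Then $\mathsf C_{\rm PI}(\pi)\le C/(d\theta_r)$.

### 3.2 Main Results: Strict-Saddle Landscapes

**Theorem 3.3 (Linear inverse temperature).** Let $F:\mathbb R^n\to\mathbb R$ be invariant under a compact orthogonal group, possibly trivial, and let $\mu\propto e^{-\beta F}$ be a probability measure. Suppose $\|\nabla^2F\|_{\rm op}\le\ell_1$ and $\nabla^2F$ is $\ell_2$-Lipschitz in operator norm. Let $\mathcal G$ be an invariant set containing
$$\{x:\|\nabla F(x)\|\le\gamma_1,\ \nabla^2F(x)\succeq-\gamma_2I\},$$
where $\gamma_1>0$ and $0<\gamma_2\le\ell_1$. If $\beta\ge Cn(\ell_1/\gamma_1^2+\ell_2^2/\gamma_2^3)$, then
$$\mathsf C_{\rm PI}(\mu)\le\max\Big\{4\,\mathsf C_{\rm PI}\big(\mu(\cdot\mid\mathcal G)\big),\ \frac8{\beta\gamma_2}\Big\}.$$

**Remark 2.** The factor $n$ cannot be replaced by $o(n)$, because of entropic barriers of the kind in Bandeira et al. (2023). Take $F(x)=\phi(\|x\|)$ with $\phi$ smooth, $\phi'>0$ on $(0,\infty)$, $\phi'(t)=2t$ outside $[1,3]$, and $\phi'(2)=1/4$. The landscape hypotheses hold with dimension-free constants and $\mathcal G$ the unit ball, where $F$ is strongly convex. At $\beta=n-1$, the radius has density proportional to $e^{-\beta(\phi(t)-\log t)}$. This has two separated wells, so $\mathsf C_{\rm PI}(\mu)\ge e^{\Omega(n)}$.

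### 3.3 Algorithmic Implications for Sampling

**Corollary 3.4.** Suppose $\delta_{2r}\le1/10$ and $\mathsf C_{\rm PI}(\pi)\le P/(dL)$ with $P\ge1$. Fix any $X_0$ and $\alpha\in(0,1/2)$.

1. Under (1), the law of $X_tX_t^\top$ is within total variation $\alpha$ of the posterior of $XX^\top$ for all
$$t\ge\mathrm{poly}(r)\,PL\,\big(1+\|X_0\|^4+\log(1/\alpha)\big).$$
2. With a suitable step size, (2) achieves the same accuracy after $\tilde O(d^3L^4/\alpha^2)$ iterations. Here $\tilde O$ hides a polynomial in $r$, $P$, $\|X_0\|$ and $\log(dL/\alpha)$.

If $X_0=0$, both statements hold for the law of $X$ itself.

Theorem 3.1 supplies these hypotheses. Theorem 3.2 supplies them with $P=O(\kappa)$.

## 4 Examples and Applications

*Gaussian measurements* are $\mathcal A(M)_i=\langle A_i,M\rangle/\sqrt m$, where the $A_i$ are independent standard Gaussians in the space of symmetric matrices.

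**Corollary 4.1.** Fix $r$ and $\varepsilon\le1/2$, and let $P=(2r/\varepsilon)^C$. Take $m\ge Pd$ Gaussian measurements. Suppose $M^\star$ and $\rho$, which may depend on $d$, satisfy one of the following:

- **(a)** $\theta_r\ge(1+\varepsilon)\max\{1,\rho\}$ and $\theta_1\le\theta_r/\varepsilon$.
- **(b)** $\rho\ge1+\varepsilon$, $\theta_1\le\rho/\varepsilon$, and $|\theta_i-\rho|\ge\varepsilon\rho$ for all $i\le r$.

Then, with probability tending to one as $d\to\infty$, we have $\mathsf C_{\rm PI}(\pi)\le P/(dL)$ and Corollary 3.4 applies.

**Example 1 (Correctly specified prior).** Let $M^\star=X^\star X^{\star\top}$, where $X^\star$ has independent $\mathcal N(0,\theta/d)$ entries, and let $\rho=1/\theta$. Then $\theta_i=\theta(1+o(1))$. If $\theta\ge1+\varepsilon$, case (a) holds with $\varepsilon/2$. If $\theta\le1-\varepsilon$, case (b) holds. For fixed $r$ and fixed $\theta\ne1$, we therefore sample with $O(d)$ measurements and $\tilde O(d^3/\alpha^2)$ iterations.

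**Example 2 (Flat prior).** For $\rho=0$ and bounded $\kappa$, case (a) covers every $\theta_r\ge1+\varepsilon$.

**Example 3 (Overestimated rank).** Case (b) allows $\theta_i=0$. Any ridge $\rho\ge1+\varepsilon$ that meets its conditions gives rapid mixing when $r$ exceeds the true rank.

**Example 4 (Deterministic measurements).** Let $\mathcal A$ be any operator with $\delta_{2r}\le1/10$, which is achievable with $m=O(rd)$. For a unit vector $u$, the Gaussian variable $u^\top Wu$ has variance at most $2.2/d$. A net argument gives $\|W\|_{\rm op}\le C$ with probability at least $1-e^{-d}$. For the flat prior, Theorem 3.2 then applies whenever $\theta_r\ge Cr\sqrt\kappa$.

## 5 High-Level Proof Ideas

We describe Theorem 3.1 for $r=k=1$, ignoring $R$. In an eigenbasis of $Y$, write $x=(u,v)$ with $u$ scalar. Let $q=\|x\|^2$, and let $Y_-$ be the block of $Y$ acting on $v$.

**Locating slow modes:** Suppose $\int f^2\,\mathrm d\pi=1$ and $\int\|\nabla f\|^2\,\mathrm d\pi$ is small. Integration by parts along $Kv$, where $K=(z-Y_-)^{-1}$, shows that typical points under $f^2\pi$ satisfy
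$$(1+v^\top Kv)(q-z)\approx u^2-(z-G(z)).$$
The term $G(z)$ is the divergence of the vector field, and it accounts for entropy. Up to a small error, it follows that $q\le z+u^2$.

The distribution $f^2\pi$ also avoids negative curvature in the $u$ direction, so $2u^2+q\ge\lambda_1$ up to a small error. Hence $3u^2$ is at least about $\lambda_1-z>0$.

**Convexity away from the equator:** On $\{u>0\}$, use $(q,v)$ as coordinates. Then
$$F_0=\tfrac14(q-\lambda_1)^2+\tfrac12v^\top(\lambda_1-Y_-)v+\text{const}.$$
This is a strongly convex quadratic on the convex set $\{q>\|v\|^2\}$. Where $u$ is bounded below, neither the Jacobian nor $R$ destroys strong convexity. The resulting local inequality rules out the slow mode.

## Appendix A Additional Background

We use the following known results.

**Fact 1 (Brascamp and Lieb, 1976).** If $H$ is $a$-strongly convex on an open convex set, then the measure proportional to $e^{-H}$ on that set has Poincaré constant at most $1/a$.

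**Fact 2 (Muirhead, 1982, Theorem 2.1.14).** For $k\le r$, the map $U\mapsto S=UU^\top$ sends Lebesgue measure on $\mathbb R^{k\times r}$ to a multiple of $\det(S)^{(r-k-1)/2}\,\mathrm dS$ on $\{S\succ0\}$.

When $k=r$, it follows that $(UU^\top)^{1/2}$ has density proportional to $\prod_{i<j}(p_i+p_j)$, where the $p_i$ are its eigenvalues. This is because squaring a symmetric matrix has Jacobian $\prod_{i\le j}(p_i+p_j)$.

**Fact 3 (Ge et al., 2017, Lemma 6).** Let $M^\star=X^\star X^{\star\top}$, and suppose $X^{\star\top}X$ is symmetric and positive semidefinite. Then $\Delta=X-X^\star$ satisfies
$$\|\Delta\Delta^\top\|^2\le2\|E\|^2,\qquad 2(\sqrt2-1)\,\theta_r\|\Delta\|^2\le\|E\|^2 .$$

**Fact 4 (Candès and Plan, 2011, Theorem 2.3 and its proof).** For fixed $s$ and $\delta\in(0,1)$, taking $m\ge Csd/\delta^3$ Gaussian measurements gives $\delta_s\le\delta$ with probability tending to one.

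**Fact 5 (Capitaine et al., 2009, Theorem 2.1, and the semicircle law).** Let $W$ be a GOE matrix with off-diagonal variance $1/d$, and fix $\theta_1\ge\dots\ge\theta_r\ge\theta_{r+1}=0$. Put $b(\theta)=\theta+1/\theta$ for $\theta\ge1$, and $b(\theta)=2$ otherwise. Then $\|W\|_{\rm op}\to2$, and the $i$th largest eigenvalue of $M^\star+W$ tends to $b(\theta_i)$ for $i\le r+1$. The empirical spectrum tends to the semicircle law $\nu_{\rm sc}$, which satisfies $\int(b(u)-t)^{-1}\mathrm d\nu_{\rm sc}(t)=1/u$ for $u>1$.

## Appendix B Proofs

### B.1 Optimality Conditions from Small Fisher Information

Let $\mu\propto e^{-\beta F}$ on $\mathbb R^n$. For a test function $f$ with $\int f^2\,\mathrm d\mu=1$, write $\mathcal D=\int\|\nabla f\|^2\,\mathrm d\mu$. Let $\mathbb E_f$ and $\mathbb P_f$ refer to $X\sim f^2\mu$. The Fisher information of $f^2\mu$ relative to $\mu$ is $4\mathcal D$.

In our applications, $F$ is either a coercive quartic or has bounded Hessian. The integrations by parts below are justified by the usual cutoff at infinity.

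**Lemma B.1 (First order).** For a locally Lipschitz vector field $v$ for which the following terms are integrable,
$$\mathbb E_f\big[\langle v,\nabla F\rangle-\beta^{-1}\operatorname{div}v\big]\le\frac2\beta\sqrt{\mathcal D\,\mathbb E_f\|v\|^2}.\tag{4}$$
In particular,
$$\mathbb E_f\|\nabla F\|^2\le\frac{2n}\beta\,\mathbb E_f\|\nabla^2F\|_{\rm op}+\frac{4\mathcal D}{\beta^2}.\tag{5}$$

*Proof.* Since $\int\operatorname{div}(f^2e^{-\beta F}v)=0$, the left side of (4) equals $\frac2\beta\int f\langle v,\nabla f\rangle\,\mathrm d\mu$. Apply Cauchy–Schwarz. For (5), take $v=\nabla F$ and bound the right side of (4) by $\frac12\mathbb E_f\|\nabla F\|^2+2\mathcal D/\beta^2$. ∎

For a subspace $\mathcal U$, define the negative curvature in $\mathcal U$ by
$$\Lambda_{\mathcal U}(x)=\max_{e\in\mathcal U,\ \|e\|\le1}\big(-\nabla^2F(x)[e,e]\big)\ \ge0 .$$

**Lemma B.2 (Second order).** Let $g$ be an independent standard Gaussian in $\mathcal U$. For every $\tau>0$,
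$$\mathbb E_f\Lambda_{\mathcal U}\le\frac{\mathcal D}\beta+\frac1{\beta\tau^2}+2\,\mathbb E_f\big\|\nabla^2F(X+\tau g)-\nabla^2F(X)\big\|_{\rm op}.$$

*Proof.* For a potential $H$ and a fixed vector $e$, integration by parts gives
$$0\le\int(\partial_ef-f\,\partial_eH)^2e^{-H}=\int\big((\partial_ef)^2+f^2\,\partial_e^2H\big)e^{-H}.\tag{6}$$
Draw $X\sim\mu$ and set $X'=X+\tau g$. Given $X'$, the point $X$ lies in $X'+\mathcal U$ and has potential
$$H(x)=\beta F(x)+\|x-X'\|^2/(2\tau^2).$$
Let $e=e(X')$ be a measurable maximizer in the definition of $\Lambda_{\mathcal U}(X')$. It is constant under the conditioning, so (6) applies. Averaging over $X'$ gives
$$0\le\mathcal D+\mathbb E\Big[f(X)^2\big(\beta\,\nabla^2F(X)[e,e]+\tau^{-2}\big)\Big].$$
Put $\omega=\|\nabla^2F(X')-\nabla^2F(X)\|_{\rm op}$. Then
$$\nabla^2F(X)[e,e]\le-\Lambda_{\mathcal U}(X')+\omega\le-\Lambda_{\mathcal U}(X)+2\omega.$$
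Substitute and divide by $\beta$. ∎

Conditioning costs $\tau^{-2}$ in just one direction. This is the source of the linear dimension dependence in Theorem 3.3.

**Lemma A.3 (Local to global).** Let $\chi:\mathbb R^n\to[0,1]$ be invariant. Suppose $a,\mathcal D_0>0$ and $a'\ge0$ satisfy $aa'\le1/4$, and that for every invariant test function $f$:

1. If $\int f^2\,\mathrm d\mu=1$ and $\mathcal D\le\mathcal D_0$, then $\mathbb P_f(\chi=1)\ge1/2$.
2. If $\int\chi f\,\mathrm d\mu=0$, then $\int\chi^2f^2\,\mathrm d\mu\le a\int(\|\nabla f\|^2+a'f^2)\,\mathrm d\mu$.

Then $\mathsf C_{\rm PI}(\mu)\le\max\{4a,1/\mathcal D_0\}$.

*Proof.* Condition 1 with $f=1$ gives $\int\chi\,\mathrm d\mu>0$. We can therefore shift and scale any nonconstant $f$ so that $\int\chi f\,\mathrm d\mu=0$ and $\int f^2\,\mathrm d\mu=1$. Then $\operatorname{Var}_\mu(f)\le1$. Either $\mathcal D>\mathcal D_0$, or the two conditions give $1/2\le a\mathcal D+1/4$. ∎

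### B.2 Proof of Theorem 3.1

Rescale by $L$. Now $\beta\ge d$, the operator norms of $Y$ and $M^\star$ are at most one, and $z\in[0,1]$. Diagonalize $Y=\operatorname{diag}(Y_+,Y_-)$, with $Y_+$ of size $k$, and write
$$X=\begin{pmatrix}U\\V\end{pmatrix},\qquad Q=X^\top X,\qquad K=(zI-Y_-)^{-1},\qquad G=\beta^{-1}\operatorname{tr}K .$$
Assumption 3.1 becomes
$$Y_+\succeq(z+\varepsilon)I,\qquad 0\prec K\preceq\varepsilon^{-1}I,\qquad G\le z,$$
with $G=z$ if $k<r$. Empty blocks, and conditions on them, are omitted when $k=0$ or $k=r$.

Differentiation gives $\nabla F_0=XQ-YX$ and
$$\nabla^2F_0[\Delta,\Delta]=\tfrac12\|X^\top\Delta+\Delta^\top X\|^2+\langle Q,\Delta^\top\Delta\rangle-\langle\Delta,Y\Delta\rangle.\tag{7}$$
With $\mathcal B=\mathcal A^*\mathcal A-I$ and $D=X\Delta^\top+\Delta X^\top$, we also have
$$\nabla^2R[\Delta,\Delta]=\tfrac12\langle D,\mathcal BD\rangle+\langle E,\mathcal B(\Delta\Delta^\top)\rangle .$$
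Restricted isometry, polarization and $\nabla R(0)=0$ yield
$$\|\nabla^2R\|_{\rm op}\le\delta(1+\|X\|^2),\qquad\|\nabla R\|\le\delta(1+\|X\|^2)\|X\|,\qquad\delta:=3\sqrt r\,\delta_{3r}.\tag{8}$$

In this proof, $\lesssim$ hides a fixed power of $2r/\varepsilon$. Let $\eta=(\varepsilon/2r)^{C_0}$, where $C_0$ is chosen last and is sufficiently large. Taking $C$ large in the theorem ensures $\delta\le\eta$ and $1/\beta\le\eta$.

We verify Lemma A.3 with $\mathcal D_0=\eta\beta$. Part 1 derives approximate optimality conditions, Part 2 solves them, and Part 3 proves the local inequality.

**Part 1: Approximate optimality conditions.** Suppose $\int f^2\,\mathrm d\mu=1$ and $\mathcal D\le\eta\beta$. The right side of (4) is then at most $2\eta(\mathbb E_f\|v\|^2)^{1/2}$.

*Step a: Bounding the norm.* By (8) and $\|Q\|^2\ge\|X\|^4/r$,
$$\langle X,\nabla F\rangle\ge\|X\|^4/(2r)-2\|X\|^2 .$$
Set $B=\sqrt{8r}$. For $\|X\|\ge B$, it follows that $\langle X,\nabla F\rangle-dr/\beta\ge\|X\|^2$.

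Apply (4) to $v=\psi X$, where $\psi=\min\{1,(\|X\|-B)_+\}$. Since $\operatorname{div}v\le\psi\,dr+B+1$, we get
$$\mathbb E_f[\psi\|X\|^2]\le(B+1)\eta+2\eta\big(\mathbb E_f[\psi\|X\|^2]\big)^{1/2}.$$
Hence $\mathbb E_f[\psi\|X\|^2]\lesssim\eta$, and so
$$\mathbb P_f(\|X\|>B+1)\lesssim\eta,\qquad\mathbb E_f\|X\|^2\lesssim1.\tag{9}$$

*Step b: The resolvent equation.* Fix $i,j\le r$. Let $w$ be the vector field with $U$-block zero and $V$-block $KVe_ie_j^\top$. Its divergence is $\mathbf 1_{i=j}\operatorname{tr}K$. Thus
$$J:=\langle w,\nabla F\rangle-\beta^{-1}\operatorname{div}w=\big(V^\top K\,\nabla_VF-GI\big)_{ij}.$$
Let $\zeta\in[0,1]$ be a 1-Lipschitz cutoff that equals one for $\|X\|\le B+1$ and zero for $\|X\|\ge B+2$. On its support, $\|w\|$, $|J|$ and $\|\nabla J\|$ are all $\lesssim1$. For $v=\zeta Jw$,
$$\langle v,\nabla F\rangle-\beta^{-1}\operatorname{div}v=\zeta J^2-\beta^{-1}\langle\nabla(\zeta J),w\rangle .$$
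So (4) gives $\mathbb E_f[\zeta J^2]\lesssim\eta$.

Next use $\nabla_VF_0=V(Q-zI)+K^{-1}V$ and $V^\top V=Q-U^\top U$ to write
$$\Xi:=V^\top K\,\nabla_VF_0-GI=(I+V^\top KV)(Q-zI)-U^\top U+(z-G)I.\tag{10}$$
Summing over $i,j$, and using (8) to replace $F$ by $F_0$, we obtain $\mathbb E_f[\zeta\|\Xi\|^2]\lesssim\eta$.

*Step c: Curvature.* Let $\mathcal U$ be the space of $U$-coordinates, which has dimension at most $r^2$. By (7) and (8),
$$\|\nabla^2F(X)-\nabla^2F(X')\|_{\rm op}\le3(\|X\|+\|X'\|)\|X-X'\|+\delta(2+\|X\|^2+\|X'\|^2).$$
Lemma B.2 with $\tau=\eta^{1/3}$, together with (9), gives $\mathbb E_f\Lambda_{\mathcal U}\lesssim\eta^{1/3}$.

By Markov's inequality and (8), the following hold simultaneously with $\mathbb P_f$-probability at least $1/2$:
$$\|X\|\le B+1,\qquad\|\Xi\|\le\varepsilon/8,\qquad\nabla^2F_0[\Delta,\Delta]\ge-\varepsilon/8\ \text{ for all unit }\Delta\in\mathcal U.\tag{11}$$

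**Part 2: Solving the conditions.** We claim that (11) implies
$$UU^\top\succeq\tfrac\varepsilon4I,\qquad\|(Q-zI)\Pi\|\le\varepsilon/8,\tag{12}$$
where $\Pi$ is the orthogonal projection onto $\ker U$.

Let $s$ be any of the $k$ singular values of $U$. Choose unit vectors with $Uu=sa$ and $U^\top a=su$, and put $p=(Q-zI)u$. If $\langle p,u\rangle>0$, then (10) and $G\le z$ give
$$\|p\|^2\le\langle p,(I+V^\top KV)p\rangle=\langle p,\Xi u\rangle+(s^2-z+G)\langle p,u\rangle\le(\varepsilon/8+s^2)\|p\|.$$
Whatever the sign of $\langle p,u\rangle$, we conclude that $u^\top Qu\le z+s^2+\varepsilon/8$.

Now apply (7) to the direction in $\mathcal U$ with $U$-block $au^\top$:
$$-\varepsilon/8\le2s^2+u^\top Qu-a^\top Y_+a\le3s^2+\varepsilon/8-\varepsilon .$$
Thus $s^2\ge\varepsilon/4$, which is the first claim.

If $k=r$, it follows that $\Pi=0$. If $k<r$, then $G=z$, and (10) gives $\Xi\Pi=(I+V^\top KV)(Q-zI)\Pi$. The second claim follows because $I+V^\top KV\succeq I$.

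**Part 3: The local inequality.**

*Step a: Coordinates.* Split $V=(V_1,V_2)$ into its first $k$ and last $r-k$ columns. For a symmetric $k\times k$ matrix $T$ with $S:=T-V_1^\top V_1\succ0$, define
$$\Sigma(T,V)=\begin{pmatrix}S^{1/2}&0\\V_1&V_2\end{pmatrix}.$$
The integral of an invariant function over $V$ depends only on $UU^\top$. Apply Fact 2, and then the shear $(S,V)\mapsto(T,V)$, which has unit Jacobian. For invariant $\Psi$, this gives
$$\int\Psi\,\mathrm d\mu=\text{const}\cdot\int(\Psi\circ\Sigma)\,e^{-\beta F\circ\Sigma}\det(S)^{(r-k-1)/2}\,\mathrm dT\,\mathrm dV.\tag{13}$$

Put $Q_\star=\operatorname{diag}(Y_+,zI)$ and
$$\varphi(V)=\Big(V_1^\top V_2,\ \tfrac1{\sqrt2}(V_2^\top V_2-zI)\Big).$$
The upper left block of $\Sigma^\top\Sigma$ is $T$, and $\langle U,Y_+U\rangle=\langle Y_+,T-V_1^\top V_1\rangle$. Therefore
$$F_0\circ\Sigma=\tfrac14\|T-Y_+\|^2+\tfrac12\langle V,VQ_\star-Y_-V\rangle+\tfrac12\|\varphi(V)\|^2+\text{const}.\tag{14}$$
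The first two terms form an $\varepsilon$-strongly convex quadratic, because $Q_\star\succeq zI$ and $Y_-\preceq(z-\varepsilon)I$.

*Step b: A log-concave comparison measure.* Consider the convex set
$$\Omega=\Big\{(T,V):\ T-V_1^\top V_1\succ\tfrac\varepsilon8I,\quad\operatorname{tr}T+\|V_2\|^2<(B+2)^2\Big\}.$$
The second constraint says $\|\Sigma\|<B+2$. On matrices $S\succeq\frac\varepsilon8I$, the first two derivatives of the square root have norms $O(\varepsilon^{-1/2})$ and $O(\varepsilon^{-3/2})$. So on $\Omega$, the first two derivatives of $\Sigma$ and of $\log\det S$ have operator norm $\lesssim1$. By (8), the Hessian of
$$R\circ\Sigma-\frac{r-k-1}{2\beta}\log\det S\tag{15}$$
has operator norm $\lesssim\eta$.

Replace the term $\frac12\|\varphi(V)\|^2$ in (14) by
$$\sup_{\|p\|\le\varepsilon/4}\Big\{\langle p,\varphi(V)\rangle-\tfrac12\|p\|^2\Big\}.$$
This changes nothing where $\|\varphi\|\le\varepsilon/4$. Each function in the supremum is quadratic in $V$, with Hessian at least $-\sqrt2\|p\|I\succeq-\frac\varepsilon2I$. Hence the supremum becomes convex after adding $\frac\varepsilon4\|V\|^2$.

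Let $\tilde F$ be the modified expression (14) plus (15). It is $\varepsilon/4$-strongly convex on $\Omega$. By Fact 1, the measure $\tilde\mu\propto e^{-\beta\tilde F}\mathbf 1_\Omega$ has Poincaré constant at most $4/(\varepsilon\beta)$.

*Step c: Cutting off.* The quantities $\lambda_{\min}(S)$, $\|\Sigma\|$ and $\|\varphi\|$ depend only on the orbit of $\Sigma$. Let $\chi$ be the product of three piecewise linear cutoffs of these quantities:

| Quantity | Cutoff equals one | Cutoff equals zero |
|---|---|---|
| $\lambda_{\min}(S)$ | $\ge\varepsilon/4$ | $\le\varepsilon/8$ |
| $\lVert\Sigma\rVert$ | $\le B+1$ | $\ge B+2$ |
| $\lVert\varphi\rVert$ | $\le\varepsilon/8$ | $\ge\varepsilon/4$ |

Set $\chi=0$ when $U$ is rank deficient. Then $\chi$ is invariant, and $\chi\circ\Sigma$ has Lipschitz constant $\lesssim1$ on $\Omega$. Since $\|\varphi\|\le\|(Q-zI)\Pi\|$, statements (11) and (12) give condition 1 of Lemma A.3.

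Where $\chi>0$, the density of $\tilde\mu$ is a constant multiple of the density in (13). If $\int\chi f\,\mathrm d\mu=0$, then $(\chi f)\circ\Sigma$ has mean zero under $\tilde\mu$. Its gradient vanishes almost everywhere outside $\{\chi>0\}$. The Poincaré inequality for $\tilde\mu$ and the chain rule give
$$\int\chi^2f^2\,\mathrm d\mu\lesssim\frac1\beta\int(\|\nabla f\|^2+f^2)\,\mathrm d\mu .$$
This is condition 2, with $a\lesssim1/\beta\le\eta$ and $a'=1$.

Lemma A.3 now gives $\mathsf C_{\rm PI}(\mu)\le P/\beta$. Undoing the rescaling, with $\beta=dL^2$, proves the theorem. ∎

### B.3 Proof of Theorem 3.2

Rescale by $\theta_r$, so that the nonzero eigenvalues of $M^\star=X^\star X^{\star\top}$ lie in $[1,\kappa]$. Write $Z=W-\rho I$. With $C$ the constant in the hypothesis,
$$\beta\ge C^2dr^2\kappa,\qquad\sqrt r\,\|Z\|_{\rm op}\le1/C .$$
In this proof, $\lesssim$ hides absolute constants independent of $C$.

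**Part 1: Locating slow modes.** Suppose $\int f^2\,\mathrm d\mu=1$ and $\mathcal D\le\beta/100$. With $Q=X^\top X$, we have $\|X\|^2\le\sqrt r\|Q\|$ and
$$\langle X,\nabla F\rangle\ge0.9\|Q\|^2-3\sqrt r\,\kappa\|Q\|.$$
Apply (4) to $v=X$. For $q=(\mathbb E_f\|Q\|^2)^{1/2}$, it gives $0.9q^2\le3\sqrt r\,\kappa q+1+2\sqrt q$. Hence $\mathbb E_f\|X\|^2\lesssim r\kappa$.

The Hessian is
$$\nabla^2F[\Delta,\Delta]=\tfrac12\|\mathcal A(X\Delta^\top+\Delta X^\top)\|^2+\langle\mathcal AE,\mathcal A(\Delta\Delta^\top)\rangle-\langle\Delta,Z\Delta\rangle.\tag{16}$$
Restricted isometry therefore gives
$$\|\nabla^2F(X)\|_{\rm op}\lesssim\|X\|^2+r\kappa,\qquad\|\nabla^2F(X)-\nabla^2F(X')\|_{\rm op}\lesssim(\|X\|+\|X'\|)\|X-X'\|.$$
By (5), $\mathbb E_f\|\nabla F\|^2\lesssim C^{-2}$. Apply Lemma B.2 on the whole space with $\tau^{-2}=Cdr^2\kappa$. It gives $\mathbb E_f\Lambda\le1/100+O(C^{-1/2})\le1/40$. With probability at least $1/2$, we thus have both $\Lambda\le1/10$ and $\|\nabla F\|\lesssim1/C$.

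Rotate such an $X$ so that $X^{\star\top}X$ is symmetric and positive semidefinite. Put $\Delta=X-X^\star$, so that $X\Delta^\top+\Delta X^\top=E+\Delta\Delta^\top$. As in Ge et al. (2017), (16) becomes
$$\nabla^2F[\Delta,\Delta]=4\langle\nabla F,\Delta\rangle-\tfrac32\|\mathcal AE\|^2+\tfrac12\|\mathcal A(\Delta\Delta^\top)\|^2+\langle Z,2E+\Delta\Delta^\top\rangle .$$
Fact 3 gives $\|\Delta\|\le1.1\|E\|$. Together with $\delta_{2r}\le1/10$, it also gives
$$\tfrac14\|E\|^2\le4\|\nabla F\|\|\Delta\|+\tfrac1{10}\|\Delta\|^2+5\sqrt r\,\|Z\|_{\rm op}\|E\|.$$
It follows that $\|E\|\le40(\|\nabla F\|+\sqrt r\,\|Z\|_{\rm op})$, which is at most $1/80$ for large $C$.

**Part 2: The local inequality.** Work on the linear space where $X^{\star\top}\Delta$ is symmetric. On this space define the norm $N(\Delta)=\|X^\star\Delta^\top+\Delta X^{\star\top}\|$. It satisfies
$$N(\Delta)^2=2\|X^\star\Delta^\top\|^2+2\|X^{\star\top}\Delta\|^2\ge2\|\Delta\|^2 .$$
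On the convex set $\Omega=\{X^\star+\Delta:N(\Delta)<1/20\}$, we have $X^{\star\top}X\succ0$ and $\|E\|\le0.1$. Every unit tangent direction $H$ satisfies
$$\|XH^\top+HX^\top\|\ge\sqrt2-2\|\Delta\|\ge1.3 .$$
By (16),
$$\nabla^2F[H,H]\ge0.45(1.3)^2-0.11-\|Z\|_{\rm op}\ge\tfrac12 .$$

Almost every orbit has a unique representative with $X^{\star\top}X$ symmetric and positive definite. Apply Fact 2 to the linear coordinate $X^{\star\top}X$. The representative has density proportional to
$$e^{-\beta F}\prod_{i<j}(p_i+p_j),$$
where the $p_i$ are the eigenvalues of $S=X^{\star\top}X$. The product is the determinant of the map $A\mapsto SA+AS$ on skew-symmetric matrices. This map is positive definite and linear in $X$, so its determinant is log-concave. By Fact 1, the law of the representative restricted to $\Omega$ has Poincaré constant at most $2/\beta$.

Let $\chi$ be a piecewise linear function of $N(\Delta)$, equal to one below $1/40$ and zero above $1/20$. Its Lipschitz constant on $\Omega$ is $O(\sqrt\kappa)$. If $\|E\|\le1/80$, then $N(\Delta)\le\|E\|+\|\Delta\|^2\le1/40$. So Part 1 gives condition 1 of Lemma A.3.

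Applying the local inequality to $\chi f$ gives condition 2 with $a=4/\beta$ and $a'=O(\kappa)$. We have $aa'\le1/4$ because $\beta\ge C^2\kappa$. Hence $\mathsf C_{\rm PI}(\mu)\le100/\beta$, and $\mathsf C_{\rm PI}(\pi)\le100/(d\theta_r)$. ∎

### B.4 Proof of Theorem 3.3

Suppose $\int f^2\,\mathrm d\mu=1$ and $\mathcal D\le\beta\gamma_2/8$. By (5),
$$\mathbb E_f\|\nabla F\|^2\le3n\ell_1/\beta\le\gamma_1^2/4 .$$
Lemma B.2, with $\mathcal U=\mathbb R^n$ and $\tau=\gamma_2/(32\ell_2\sqrt n)$, gives
$$\mathbb E_f\Lambda\le\frac{\gamma_2}8+\frac{1024\,n\ell_2^2}{\beta\gamma_2^2}+\frac{\gamma_2}{16}\le\frac{\gamma_2}4 .$$
Markov's inequality shows that $\mathbb P_f(\mathcal G)\ge1/2$. Apply Lemma A.3 with $\chi=\mathbf 1_{\mathcal G}$, $a=\mathsf C_{\rm PI}(\mu(\cdot\mid\mathcal G))$ and $a'=0$. ∎

### B.5 Proof of Corollary 3.4

Rescale by $L$, which also divides time by $L$. The drift is now $-\beta\nabla F$, and $\mathsf C_{\rm PI}(\mu)\le P/\beta$. Write $C_r$ for quantities bounded by a polynomial in $r$. From (3), (16) and $\delta_{2r}\le1/10$,
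$$\|X\|^2-C_r\le F\le C_r(1+\|X\|^4),\quad\|\nabla^2F\|_{\rm op}\le C_r(1+\|X\|^2),\quad\langle X,\nabla F\rangle\ge\frac{\|X\|^4}{2r}-3r.\tag{17}$$

**Part 1: Continuous time.** Let $p_t$ be the transition density with respect to $\mu$. Conjugating the generator by $e^{-\beta F/2}$ gives the Laplacian minus the potential
$$\mathcal V=\tfrac14\beta^2\|\nabla F\|^2-\tfrac12\beta\operatorname{tr}\nabla^2F .$$
By (17) and $d\le\beta$, we have $\mathcal V\ge-C_r\beta^2$. The Feynman–Kac formula then gives
$$\|p_t(X_0,\cdot)\|_{L^2(\mu)}^2=p_{2t}(X_0,X_0)\le e^{\beta F(X_0)+2tC_r\beta^2}(8\pi t)^{-dr/2}\int e^{-\beta F}.$$
The integral is at most $e^{C_r\beta}(\pi/\beta)^{dr/2}$. At $t=1/\beta$, the squared norm is therefore at most $\exp(C_r\beta(1+\|X_0\|^4))$.

Replace $X_0$ by $X_0O$, with $O$ uniform in $\mathrm O(r)$. This leaves the law of $X_tX_t^\top$ unchanged, makes the density invariant, and does not increase its $L^2$ norm. Contraction of invariant functions bounds the total variation distance at time $t\ge1/\beta$ by
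$$\exp\Big(C_r\beta(1+\|X_0\|^4)-\frac{\beta t-1}{P}\Big).$$
This proves the first claim. If $X_0=0$, the law of $X_t$ is already invariant.

**Part 2: Discrete time.** Let $T=C_rP(1+\|X_0\|^4+\log(1/\alpha))$ be large enough that the diffusion has error at most $\alpha/3$. By (17), the generator applied to $e^{\|X\|^2}$ is at most $\beta e^{C_r}$. By optional stopping, the diffusion leaves the ball of radius $b$ before time $T$ with probability at most
$$\big(e^{\|X_0\|^2}+T\beta e^{C_r}\big)e^{-b^2}.$$
This is at most $\alpha/3$ for $b^2=\|X_0\|^2+C_r+\log(T\beta/\alpha)$.

Interpolate (2) by freezing the drift during each step, and stop both processes when they leave the ball. On the ball, the gradient and Hessian of $F$ are bounded by $C_rb^3$ and $C_rb^2$. Girsanov's theorem bounds the relative entropy of the stopped interpolation with respect to the stopped diffusion by
$$\frac{\beta^2}4\,\mathbb E\int_0^{T\wedge\text{exit}}\big\|\nabla F(X_t)-\nabla F(X_{h\lfloor t/h\rfloor})\big\|^2\mathrm dt\le C_rT\beta^2b^4\big(h^2\beta^2b^6+hd\big).$$
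Choose $h$ dividing $T$ and of order $\alpha^2/(C_rT\beta^2d\,b^{10})$. By Pinsker's inequality, the stopped processes can be coupled to agree except with probability $\alpha/3$.

The three errors sum to at most $\alpha$. The number of iterations is $T/h=\tilde O(d\beta^2/\alpha^2)=\tilde O(d^3L^4/\alpha^2)$. ∎

### B.6 Proof of Corollary 4.1

Fact 4 gives the required restricted isometry. It remains to verify Assumption 3.1 with margin $\varepsilon^3/200$.

Given $\xi$, the matrix $W$ is $\|\xi\|/\sqrt m=1+o(1)$ times a GOE matrix. Thus $L\le4+\theta_1+\rho$ with probability tending to one, and
$$\lambda_i=b(\theta_i)-\rho+o(L)\qquad(i\le r+1).\tag{18}$$
This holds in probability even if the $\theta_i$ depend on $d$. Along subsequences where they converge, use Fact 5 and Weyl's inequality. Along subsequences where $\theta_1\to\infty$, Weyl's inequality alone gives error $O(1)=o(L)$.

We will also use
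$$b(s)-b(t)=(s-t)\Big(1-\frac1{st}\Big)\ge\frac{(s-t)^2}s\qquad(s\ge t\ge1).\tag{19}$$
Put $z(u)=u+1/u-\rho$. Suppose $u>1$ and $z(u)$ exceeds $\lambda_{k+1}$ by a fixed positive amount. Interlacing and the semicircle law then give $G(z(u))=1/u+o(1)$, so
$$z(u)-G(z(u))=u-\rho+o(1).\tag{20}$$

**Case (a).** Take $k=r$ and $u=(\theta_r+\max\{1,\rho\})/2$. Both $\theta_r-u$ and $u-\max\{1,\rho\}$ are at least $\varepsilon\theta_r/4$. By (18) and (19), both spectral gaps around $z(u)$ are at least $\varepsilon^2\theta_r/16-o(L)$. This suffices because $L\le6\theta_r/\varepsilon$. By (20), $0\le G(z(u))\le z(u)$, and $z(u)\le\theta_r+1\le L$.

**Case (b).** Let $k$ be the number of indices with $\theta_i>\rho$. If $k=r$, case (a) applies. Otherwise consider $u\in[\rho-\varepsilon/4,\rho+\varepsilon/4]$. Throughout this interval,
$$u-\max\{1,\theta_{k+1}\}\ge\varepsilon\rho/4,\qquad(1+\varepsilon)\rho-u\ge\varepsilon\rho/4 .$$
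Moreover, $\theta_k\ge(1+\varepsilon)\rho$ if $k\ge1$. By (18) and (19), both gaps around $z(u)$ are at least $\varepsilon^2\rho/32-o(L)$. This suffices because $L\le6\rho/\varepsilon$.

By (20), the continuous function $z(u)-G(z(u))$ changes sign on the interval. At a root we have $0\le G(z)=z\le2\le L$.

Assumption 3.1 holds in both cases, and Theorem 3.1 completes the proof. ∎
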